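\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Lower Bound for RIP Constants and the Spectra of All Column Submatrices of a Gaussian Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound for the Restricted Isometry Property (RIP) constants of an $n\times N$ matrix asserts that some $s$ of its columns have an unusually large or small singular value. Li, Xu and Gu proved such a bound for Gaussian matrices. In this paper their theorem is extended from the two extreme singular values to every property of the spectrum, with an optimal threshold. If an $n\times s$ Gaussian matrix has a spectral property with probability $\e^{-s\ell}$, $\ell\ge1$, then among $N\ge Cs\ell\e^{\ell}$ Gaussian columns some $s$ have it, except with probability $\exp(-N/(C\ell\e^\ell))$. The constant $C$ is absolute, and there is no restriction on $n$, $s$ or the property. The union bound shows that order $s\e^\ell$ columns are necessary, and we show that the extra factor $\ell$ cannot be removed. As consequences we obtain matching bounds for both RIP constants up to $s=n$, and we prove that, when $N/s$ is large, the spectra of all $s$-column submatrices fill an explicit convex body. The proof rests on an expansion inequality for rotation invariant sets of matrices.
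\end{abstract}

\section{Introduction}
In compressed sensing, a vector $\vect x\in\R^N$ with at most $s$ non-zero entries is to be recovered from $n<N$ linear measurements $\bm\Phi\vect x$. Many recovery guarantees assume the Restricted Isometry Property (RIP) \cite{CT}, which asks that every $s$-column submatrix of $\bm\Phi$ have all its singular values close to $1$. For a Gaussian matrix this is usually verified by a union bound: the probability that one submatrix is bad is multiplied by $\binom Ns$.

A lower bound for the RIP constants has to show that a bad submatrix exists. This is harder, because the submatrices share columns and are strongly dependent. Li, Xu and Gu \cite{LXG} obtained such a bound from an explicit test vector. It has the right order but not the right constant. Sharp constants were found for fixed or slowly growing $s$ in \cite{CJL,DJPY}.

In this paper we show that the union bound can be reversed for \emph{every} property of the singular values and for all $n$ and $s$, at the cost of a factor $\log(\e N/s)$ in the number of columns. This factor and the probability of failure are both optimal. Applied to the extreme singular values, the result improves the constant and the probability in \cite{LXG} once $N/s$ exceeds an absolute constant. It also answers questions that the two RIP constants cannot: how ill-conditioned a single submatrix can be, in how many orthogonal directions it can violate the isometry, and, in general, which spectra occur.

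The proof selects neither a test vector nor a support. It reads the columns in blocks and follows the set of \emph{all} matrices that the columns read so far can complete to a bad submatrix. This set is rotation invariant, and we prove that it grows at the required speed.

\subsection{Notations}
Matrices and vectors are written in bold. A Gaussian matrix has i.i.d.\ standard Gaussian entries, and $\gamma$ is its law, in whichever dimensions. Throughout, $\vect A$ is an $n\times N$ Gaussian matrix, $S$ ranges over the $s$-element subsets of $\{1,\ldots,N\}$, and $\vect A_S$ consists of the columns indexed by $S$. We put
\[
L=\log(\e N/s),\qquad\text{so that}\quad \binom Ns\le\e^{sL}.
\]
For $\vect B\in\R^{n\times s}$, the eigenvalues of $\vect B^{\rm T}\vect B$ are $\lambda_1(\vect B)\ge\cdots\ge\lambda_s(\vect B)$. Matrices carry the Frobenius norm and inner product. The uniform probability measure on the unit sphere $\mathbb S^{k-1}$ is $\sigma$, and $\KL$ is relative entropy. We write $\psi(\lambda)=\lambda-1-\log\lambda$, and $\Lambda_-(\tau)\le1\le\Lambda_+(\tau)$ for the two solutions of $\psi(\lambda)=\tau$. The letters $C,c$ denote positive absolute constants whose values may change.

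\subsection{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:related} relates them to the literature. Sections~\ref{sec:pf1}--\ref{sec:pf23} derive them from the expansion inequality, which is proved in Section~\ref{sec:exp}. Section~\ref{sec:disc} discusses scope and limitations, and Section~\ref{sec:concl} concludes. The appendices contain an asymptotic computation and the standard facts (T1)--(T4) used in the proofs.

\section{Main Results}\label{sec:main}
\begin{defi}
The upper and lower RIP constants of $\bm\Phi=\vect A/\sqrt n$ are
\[
\delta_s^+=\frac1n\max_S\lambda_1(\vect A_S)-1,\qquad
\delta_s^-=1-\frac1n\min_S\lambda_s(\vect A_S),
\]
and $\delta_s=\max(\delta_s^+,\delta_s^-)$.
\end{defi}

A lower bound for $\delta_s^\pm$ thus says that some $\vect A_S$ lies in a set $\{\lambda_1\ge x\}$ or $\{\lambda_s\le x\}$. We use only one feature of these sets.

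\begin{defi}
A Borel set $D\subset\R^{n\times k}$ is \emph{invariant} if $\vect B\vect O\in D$ for every $\vect B\in D$ and every orthogonal $k\times k$ matrix $\vect O$.
\end{defi}

Every Borel condition on the singular values defines an invariant set. The following is our main result.

\begin{thm}\label{thm:main}
Let $n,s\ge1$ and $\ell\ge1$, and let $D\subset\R^{n\times s}$ be invariant with $\gamma(D)\ge\e^{-s\ell}$. If $N\ge Cs\ell\e^\ell$, then
\[
\PP(\vect A_S\in D\text{ for some }S)\ge1-\exp\Big(-\frac{N}{C\ell\e^\ell}\Big).
\]
\end{thm}

If $\gamma(D)=\e^{-s\ell}$, the union bound shows that the same probability is at most $\e^{s(L-\ell)}$. For every invariant set, therefore, the transition takes place between $\ell=L-\log L-C$ and $\ell=L+C$. The next result shows that neither the threshold nor the exponent in Theorem~\ref{thm:main} can be improved, apart from the value of $C$.

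\begin{prop}\label{prop:tight}
Let $\ell\ge C$, $s\ge\log\ell$ and $n\ge1$. Let $D$ be the invariant set of matrices whose first row has squared norm at least $st$, where $t$ is chosen so that $\gamma(D)=\e^{-s\ell}$. Then
\[
\PP(\vect A_S\in D\text{ for some }S)\le
\min\Big\{\frac{CN}{s\ell\e^\ell},\ 1-\exp\Big(-\frac{CN}{\ell\e^\ell}\Big)\Big\}.
\]
\end{prop}

The tool behind Theorem~\ref{thm:main} is an inequality for sections. For $D\subset\R^{n\times k}$ and $\vect a\in\R^n$, let $D_{\vect a}=\{\vect B'\in\R^{n\times(k-1)}:(\vect a,\vect B')\in D\}$. Put $\theta_k=1$ for $k\ge8$ and $\theta_k=1/2$ for $2\le k\le7$.

\begin{prop}[Expansion of invariant sets]\label{prop:exp}
Let $k\ge2$ and $\ell\ge1$, and let $D\subset\R^{n\times k}$ be invariant with $\gamma(D)=p=\e^{-k\ell}$. Set $q=\theta_kp^{1-1/k}$. Then every invariant $F\subset\R^{n\times(k-1)}$ with $\gamma(F)\le q$ satisfies
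\begin{equation}\label{eq:exp}
\int\min\{\gamma(D_{\vect a}\setminus F),\,q\}\,\dd\gamma(\vect a)\ge\frac{c_0\,p}{\ell},
\end{equation}
where $c_0\in(0,1)$ is an absolute constant.
\end{prop}

We turn to explicit consequences, beginning with the RIP constants.

\begin{thm}\label{thm:rip}
Let $s\le n$ and $d=n-s+1$. If $h\ge1$ and $N\ge Csh^2\e^h$, then with probability at least $1-2\exp(-N/(Ch^2\e^h))$,
\begin{equation}\label{eq:rip}
\delta_s^+\ge\Lambda_+\Big(\frac{2sh}n\Big)-1,\qquad
\delta_s^-\ge1-\frac dn\Lambda_-\Big(\frac{2sh}d\Big).
\end{equation}
When $L\ge C$, this applies with $h=L-3\log L$, while for $h=L+3\log L$ both inequalities in \eqref{eq:rip} are reversed with probability at least $1-L^{-s}$.
\end{thm}

\begin{rem}
Written for squared singular values, \cite[Theorem 1]{LXG} gives
\[
\delta_s^+\ge x+\tfrac12x^2-(1+x)\varepsilon',\qquad
\delta_s^-\ge x-\tfrac12x^2-(1+x)\varepsilon'
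\]
with failure probability $C\e^{-n\varepsilon^2/C}$. Here $\varepsilon'=\varepsilon+(n\log\frac Ns)^{-1/2}$, and $x^2\sim2sL/n$ as $N/s\to\infty$. These bounds are positive only if $\varepsilon<x$, so the exponent of the failure probability is $O(sL)$.

For comparison, $\psi(1+y+y^2/3)$ and $\psi(\e^{-y})$ are at most $y^2/2$ for $y\ge0$, so
\[
\Lambda_+(x^2)\ge1+\sqrt2x+\tfrac23x^2,\qquad \Lambda_-(x^2)\le\e^{-\sqrt2x}.
\]
Hence, for $N/s\ge C$, even the choice $h=0.9L$ makes \eqref{eq:rip} stronger for every $n\ge s$, and its exponent is of order $s(N/s)^{0.1}/L^2$. Theorem~\ref{thm:rip} also stays sharp when $1-\delta_s^-$ is tiny. For square submatrices it gives $1-\delta_n^-=\exp(-2n(L+O(\log L)))$.
\end{rem}

Next we describe all singular values at once. Let $s\le n$, and let $z_1>\cdots>z_s>0$ be the zeros of the Laguerre polynomial of degree $s$ and parameter $n-s$. Define
\[
H(\lambda_1,\ldots,\lambda_s)=\frac12\sum_i\big(\lambda_i-(n-s+1)\log\lambda_i\big)-\sum_{i<j}\log(\lambda_i-\lambda_j)
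\]
for $\lambda_1>\cdots>\lambda_s>0$, and $H=+\infty$ elsewhere. We record the spectrum of $\vect B$ by the vector $\bm\xi(\vect B)=(\log(\lambda_i(\vect B)/z_i))_{i\le s}$, and set
\[
I(\bm\xi)=H(z_1\e^{\xi_1},\ldots,z_s\e^{\xi_s})-H(z_1,\ldots,z_s),\qquad
\cK=\{\bm\xi\in\R^s:I(\bm\xi)\le sL\}.
\]

\begin{thm}[Spectra of all submatrices]\label{thm:shape}
Let $s\le n$ and $L\ge C$. The set $\cK$ is a convex body. With probability at least $1-2L^{-s}$, the Hausdorff distance between $\{\bm\xi(\vect A_S):|S|=s\}$ and $\cK$, in the norm with unit ball $\cK-\cK$, is at most $8(\log L)/L$.
\end{thm}

On this event every linear functional $f$ satisfies
\begin{equation}\label{eq:linear}
\Big|\max_Sf(\bm\xi(\vect A_S))-\max_{\cK}f\Big|\le\frac{8\log L}L\Big(\max_{\cK}f-\min_{\cK}f\Big).
\end{equation}
So the extreme values of each singular value, of the condition number and of the volume are given by convex programs. In the usual regime of compressed sensing we obtain closed forms.

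\begin{cor}\label{cor:asymp}
Suppose that $N/s\to\infty$ and $2s\log(N/s)/n\to\tau\in(0,\infty)$. For each fixed $r\le s$, in probability,
\[
\frac1n\max_S\lambda_r(\vect A_S)\to\Lambda_+(\tau/r),\qquad
\frac1n\min_S\lambda_{s+1-r}(\vect A_S)\to\Lambda_-(\tau/r).
\]
If $s\ge2$, the largest condition number $\max_S\sqrt{\lambda_1(\vect A_S)/\lambda_s(\vect A_S)}$ converges in probability to $\e^{\tau/2}+\sqrt{\e^\tau-1}$.
\end{cor}
\begin{proof}
See Section~\ref{app:asymp}.
\end{proof}

\begin{cor}[Minimal number of measurements]
Let $L\ge C$ and $\delta\in(0,1)$. If $\PP(\delta_s\le\delta)\ge1/2$, then $n\ge2s(L-3\log L)/(\delta-\log(1+\delta))$.
\end{cor}
\begin{proof}
Since $\delta<1$, we have $s\le n$. Theorem~\ref{thm:rip} with $h=L-3\log L$ gives $\Lambda_+(2sh/n)\le1+\delta$, that is, $2sh/n\le\psi(1+\delta)$.
\end{proof}

\section{Related Works}\label{sec:related}
\subsection{Restricted Isometry Property}
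The union bound for Gaussian RIP constants goes back to Cand\`es and Tao \cite{CT}. Blanchard, Cartis and Tanner \cite{BCT} combined it with sharp tail estimates for Wishart eigenvalues, and further improvements are due to Bah and Tanner \cite{BT} and Stojnic \cite{Sto}. These are upper bounds. Theorem~\ref{thm:main} shows that the union bound with exact tails never loses more than a factor $CL$ in $N$.

In the other direction, besides \cite{LXG}, Cai, Jiang and Li \cite{CJL} found the first-order behaviour of the extreme eigenvalues over all minors of fixed or slowly growing size. Hu, Keita and Fu \cite{HKF} extended this to non-Gaussian entries. The closest work is that of Dong, Jiang, Pham and Yao \cite{DJPY}, from which we take the idea of studying the whole family of minors in Hausdorff distance. For \emph{fixed} $s$ and $n/\log N\to\beta\in(0,\infty)$, they show that the matrices $\vect A_S^{\rm T}\vect A_S/n$ fill a convex set defined by entropy constraints, and they deduce that $\delta_s\to\Lambda_+(2s/\beta)-1$. Their Hausdorff limit also covers sub-Gaussian entries, and for fixed $s$ it can be used to derive Corollary~\ref{cor:asymp}. Their results for growing $s$ concern the largest eigenvalue of minors of Gaussian Wigner matrices. Theorems~\ref{thm:rip} and~\ref{thm:shape} are non-asymptotic and uniform in $1\le s\le n$, and Theorem~\ref{thm:main} places a submatrix \emph{inside} the target set, however thin that set is.

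\subsection{Thresholds and Projection Inequalities}
For a general property of $s$ objects, the first moment does not locate the threshold, since a small part of the structure may be much rarer than the whole suggests. This is why the constraints in \cite{DJPY}, and the expectation thresholds in the Kahn--Kalai problem \cite{FKNP,PP}, involve all substructures. Theorem~\ref{thm:main} says that under rotation invariance the substructures cost at most the factor $\ell$. As in \cite{FKNP,PP}, we expose the randomness in rounds and keep all partial solutions, but we do not use their theorems and we lose no factor $\log s$.

The proof of Proposition~\ref{prop:exp} borrows two further ideas. Lemma~\ref{lem:LW} is a robust inequality of Loomis--Whitney type. It uses F\"ollmer's drift \cite{Fol} and splits it along subspaces, as in Lehec's proof of the Brascamp--Lieb inequality \cite{Leh}. Cutting a rotation into small steps is the device used by Kindler and O'Donnell \cite{KO} for Gaussian noise sensitivity.

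\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}
Set $\ell_s=\ell$ and $\ell_{k-1}=\ell_k+\log(1/\theta_k)/(k-1)$ for $2\le k\le s$. Then
\[
\theta_k\e^{-(k-1)\ell_k}=\e^{-(k-1)\ell_{k-1}},\qquad
\ell\le\ell_k\le\ell+\log2\sum_{j=1}^6\frac1j\le\ell+2 .
\]
Call a subset of $\R^{n\times k}$ \emph{large} if it is invariant and has measure at least $\e^{-k\ell_k}$. We read the columns in blocks of length $w=\lceil4c_0^{-1}(\ell+2)\e^{\ell+2}\rceil$.

\begin{lem}\label{lem:block}
Let $2\le k\le s$, let $D\subset\R^{n\times k}$ be large, and let $\vect a_1,\ldots,\vect a_w$ be independent standard Gaussian vectors. Then $\bigcup_{i\le w}D_{\vect a_i}$ is large with probability at least $1/2$.
\end{lem}
\begin{proof}
Sections of an invariant set are invariant, so only the measure is in question. Intersecting $D$ with a centered ball, we may assume $\gamma(D)=p=\e^{-k\ell_k}$. Let $q=\theta_kp^{1-1/k}=\e^{-(k-1)\ell_{k-1}}$ and $F_j=\bigcup_{i\le j}D_{\vect a_i}$, with $F_0=\emptyset$. We always have
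\[
\sum_{j=1}^w\ind\{\gamma(F_{j-1})<q\}\,\min\{\gamma(F_j\setminus F_{j-1}),q\}\le2q ,
\]
because the terms before the measure reaches $q$ add up to less than $q$, and there is at most one more. By Proposition~\ref{prop:exp}, applied conditionally on $\vect a_1,\ldots,\vect a_{j-1}$, the $j$-th term has expectation at least $\PP(\gamma(F_w)<q)\,c_0p/\ell_k$. Since $q/p\le\e^{\ell_k}$,
\[
\PP(\gamma(F_w)<q)\le\frac{2\ell_k\e^{\ell_k}}{c_0w}\le\frac12 .\qedhere
\]
\end{proof}

Let $\pi(b,k)=\PP(\mathrm{Bin}(b,1/2)<k)$. We claim that for every large $D\subset\R^{n\times k}$, $1\le k\le s$, the probability that no $k$ out of $bw$ independent Gaussian columns form a matrix in $D$ is at most $\pi(b,k)$. The order of the $k$ columns does not matter, since permutation matrices are orthogonal.

The claim is trivial for $b=0$. For $k=1$ the probability is at most $(1-\e^{-\ell_1})^{bw}\le2^{-b}$. For $k\ge2$ we use induction on $b$. Condition on the first block and let $F=\bigcup_{i\le w}D_{\vect a_i}$. If $k-1$ of the later columns form a matrix in $F$, then together with one of the $\vect a_i$ they form a matrix in $D$. So when $F$ is large, the conditional probability of failure is at most $\pi(b-1,k-1)$. In any case it is at most $\pi(b-1,k)$, as we may ignore the first block. Since $\pi(b-1,k-1)\le\pi(b-1,k)$, Lemma~\ref{lem:block} bounds the probability of failure by
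\[
\tfrac12\pi(b-1,k-1)+\tfrac12\pi(b-1,k)=\pi(b,k).
\]
This proves the claim.

Now take $k=s$ and $b=\lfloor N/w\rfloor$. If $C$ is large, then $b\ge4s$, and Hoeffding's inequality gives $\pi(b,s)\le\e^{-b/8}\le\exp(-N/(C\ell\e^\ell))$. \qed

\section{Proof of Proposition~\ref{prop:tight}}
We need two-sided estimates of chi-squared tails, here and in the next section. Let $J_m(x)=\frac m2\psi(x/m)$, and note that
\begin{equation}\label{eq:Jder}
\frac{\dd J_m(x)}{\dd\log x}=\frac{x-m}2 .
\end{equation}

\begin{lem}\label{lem:chi}
Let $m\ge1$ and $J=J_m(x)$. Then $\PP(\chi_m^2\ge x)$ for $x\ge m$, and $\PP(\chi_m^2\le x)$ for $0<x\le m$, lie between $c\,\e^{-J}/(1+J)$ and $\e^{-J}$.
\end{lem}
\begin{proof}
The upper bound is Chernoff's. The density of $\log\chi_m^2$ at $\log y$ is $c_m\e^{-J_m(y)}$, where $c_m=(m/2\e)^{m/2}/\Gamma(m/2)\ge c\sqrt m$ by Stirling's formula. On either side of $m$, change the variable to $j=J_m(y)$. From $\log(y/m)\le2(\sqrt{y/m}-1)$ we get $j\ge(\sqrt y-\sqrt m)^2/2$, hence $|y-m|/2\le\sqrt{2mj}+j\le\sqrt m(1+2j)$. By \eqref{eq:Jder}, the tail is at least $c\int_J^\infty\e^{-j}(1+2j)^{-1}\dd j$, and the lower bound follows.
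\end{proof}

In the setting of Proposition~\ref{prop:tight}, $\PP(\chi_s^2\ge st)=\e^{-s\ell}$. Since $\ell$ is large, Lemma~\ref{lem:chi} shows that $t>1$, and then that
\[
c\,t^{1/2-1/s}\e^{-t/2}\le\e^{-\ell}\le\e^{-\psi(t)/2}.
\]
These inequalities give $\ell\le t\le C\ell$. As $s\ge\log\ell$, we have $t^{1/s}\le C$. Thus a standard Gaussian variable $g$ satisfies
\[
\PP(g^2\ge t)\le\EE(g^2-t+1)_+\le Ct^{-1/2}\e^{-t/2}\le\frac C{\ell\e^\ell}.
\]
Let $g_1,\ldots,g_N$ be the first row of $\vect A$. If some $\vect A_S$ lies in $D$, then $\sum_i(g_i^2-t+1)_+\ge s$, and Markov's inequality gives the first bound. If all $g_i^2<t$, then no $\vect A_S$ lies in $D$. This has probability $(1-\PP(g^2\ge t))^N$, which gives the second bound. \qed

\section{Proofs of Theorems~\ref{thm:rip} and~\ref{thm:shape}}\label{sec:pf23}
Write $x_+(h)=n\Lambda_+(2sh/n)$ and $x_-(h)=d\Lambda_-(2sh/d)$, so that $J_n(x_+(h))=J_d(x_-(h))=sh$.

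\subsection{Lower Bound of the RIP Constants}
Let $\vect B$ be an $n\times s$ Gaussian matrix and $\vect G=\vect B^{\rm T}\vect B$. By (T3), $\lambda_1\ge G_{11}\sim\chi_n^2$ and $\lambda_s\le1/(\vect G^{-1})_{11}\sim\chi_d^2$. By Lemma~\ref{lem:chi}, each of the invariant sets $\{\lambda_1\ge x_+(h)\}$ and $\{\lambda_s\le x_-(h)\}$ has measure at least
\[
\frac{c\,\e^{-sh}}{1+sh}\ge(Ch\e^h)^{-s}.
\]
Theorem~\ref{thm:main} with $\ell=h+\log(Ch)$ yields \eqref{eq:rip}. For $h=L-3\log L$ we have $N/(sh^2\e^h)\ge L/\e$, so this choice is allowed when $L\ge C$.

\subsection{Upper Bound of the RIP Constants}
Let $h_0=L+2\log L$ and $x_\pm=x_\pm(h_0)$. Let $\mathcal N$ be an $L^{-1/2}$-net of $\mathbb S^{s-1}$ with at most $(3\sqrt L)^s$ points, and put $\vect G_S=\vect A_S^{\rm T}\vect A_S$. By (T3), (T4), Lemma~\ref{lem:chi} and the union bound, outside an event of probability $2(3L^{-3/2})^s+2\e^{-sL}\le L^{-s}$ we have
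\[
\vect v^{\rm T}\vect G_S\vect v\le x_+,\qquad
\vect v^{\rm T}\vect G_S^{-1}\vect v\le1/x_-,\qquad
\big|\sqrt{\lambda_i(\vect A_S)}-\sqrt n\big|\le\rho:=3\sqrt{sL}
\]
for all $S$, all $\vect v\in\mathcal N$ and all $i$.

Fix $S$ and let $\omega=1-\lambda_s/\lambda_1$. The last inequality gives $\omega\le\min(1,4\rho/\sqrt n)$ and $|\lambda_i-n|\le2\rho\sqrt n+\rho^2$. Hence $\omega|\lambda_i-n|\le9\rho^2=81sL$. Every unit vector has squared inner product at least $1-1/L$ with some point of $\mathcal N$. Applying this to the two extreme eigenvectors gives
\[
\lambda_1(1-\omega/L)\le x_+,\qquad (1-\omega/L)/\lambda_s\le1/x_- .
\]
So $\log(\lambda_1/x_+)$ and $\log(x_-/\lambda_s)$ are at most $2\omega/L$. If $\lambda_1>x_+$, then \eqref{eq:Jder} gives $J_n(\lambda_1)\le sh_0+\omega(\lambda_1-n)/L\le s(h_0+81)$. If $\lambda_s<x_-$, then likewise $J_d(\lambda_s)\le s(h_0+81)$, because $d-\lambda_s\le n-\lambda_s$. For large $L$ we have $h_0+81\le L+3\log L$, and Theorem~\ref{thm:rip} is proved. \qed

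\subsection{The Whole Spectrum}
The function $H$ can be rewritten as
\begin{equation}\label{eq:Hsplit}
H=\frac12\sum_i(\lambda_i-n\log\lambda_i)-\sum_{i<j}\log\Big(2\sinh\frac{\log\lambda_i-\log\lambda_j}2\Big).
\end{equation}
Since $-\log\sinh$ is convex on $(0,\infty)$, both parts are convex in $\bm\xi$. The Laguerre differential equation gives Stieltjes' relations $2\sum_{j\ne i}(z_i-z_j)^{-1}=1-(n-s+1)/z_i$ \cite[Section 6.7]{Sze}, which say that $\nabla I(\vect 0)=\vect 0$. Subtracting from each part of \eqref{eq:Hsplit} its tangent plane at $\bm\xi=\vect 0$, and dropping the second remainder, we get
\begin{equation}\label{eq:Ilower}
I(\bm\xi)\ge\frac12\sum_iz_i\psi(\e^{\xi_i})\ge0=I(\vect 0).
\end{equation}
Thus $\cK$ is convex and compact, with $\vect 0$ in its interior.

By (T3), the vector $\bm\xi=\bm\xi(\vect B)$ of a Gaussian matrix has density $\e^{-I}/Z$, where $Z=\int\e^{-I}$. We use a standard scaling argument for log-concave densities. For $t\ge1$, convexity gives $I(\bm\zeta/t)\le I(\bm\zeta)/t$. Hence $\int\e^{-I/t}\le t^sZ$, and
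\begin{equation}\label{eq:Itail}
\PP(I(\bm\xi)\ge st)\le\e^{-s(t-1)}t^s .
\end{equation}
Let $\varepsilon=4(\log L)/L$. By \eqref{eq:Itail} with $t=(1+\varepsilon)L$ and the union bound, outside an event of probability $(\e t/L^4)^s\le L^{-s}$ every $S$ satisfies $I(\bm\xi(\vect A_S))\le(1+\varepsilon)sL$. Then $\bm\xi(\vect A_S)\in(1+\varepsilon)\cK$, so it is within distance $\varepsilon$ of $\cK$.

Conversely, fix $\bm\xi^*\in\cK$. By \eqref{eq:Itail}, $\PP(\bm\xi\in\cK)\ge1/2$. Convexity and $I\ge0$ give
\begin{align*}
\PP\big(\bm\xi\in(1-\varepsilon)\bm\xi^*+\varepsilon\cK\big)
&=\frac{\varepsilon^s}Z\int_{\cK}\e^{-I((1-\varepsilon)\bm\xi^*+\varepsilon\bm\zeta)}\dd\bm\zeta\\
&\ge\frac{\varepsilon^s}2\e^{-(1-\varepsilon)sL}\ge\e^{-s(L-3\log L)} .
\end{align*}
By Theorem~\ref{thm:main} with $\ell=L-3\log L$, except with probability $\e^{-sL^2/C}$ some $\bm\xi(\vect A_S)$ lies in $(1-\varepsilon)\bm\xi^*+\varepsilon\cK$, and so within distance $\varepsilon$ of $\bm\xi^*$. Since $\cK$ is contained in the unit ball $\cK-\cK$, it has an $\varepsilon$-net with at most $(1+2/\varepsilon)^s\le L^s$ points. A union bound over this net costs $L^s\e^{-sL^2/C}\le L^{-s}$ and shows that every point of $\cK$ is within $2\varepsilon$ of some $\bm\xi(\vect A_S)$. Theorem~\ref{thm:shape} follows. \qed

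\section{Expansion of Invariant Sets}\label{sec:exp}
In this section we prove Proposition~\ref{prop:exp}. Let $k\ge2$, let $E\subset\R^n$ be Borel, and let $F\subset\R^{n\times(k-1)}$ be invariant. For $\vect x\in\mathbb S^{k-1}$ let $\vect U_{\vect x}$ be a $k\times(k-1)$ matrix whose columns are an orthonormal basis of $\vect x^\perp$, chosen in a Borel way. For $\vect B\in\R^{n\times k}$ define
\[
E(\vect B)=\{\vect x\in\mathbb S^{k-1}:\vect B\vect x\in E\},\qquad
F(\vect B)=\{\vect x\in\mathbb S^{k-1}:\vect B\vect U_{\vect x}\in F\}.
\]
By invariance, $F(\vect B)$ does not depend on the choice of the bases.

If \eqref{eq:exp} fails, there is a small set $E$ such that $E(\vect B)$ and $F(\vect B)$ nearly cover the sphere for most $\vect B\in D$. We first show that neither can do so alone. They must then meet along a boundary, and we show that this is too unlikely. Throughout, $\kappa=2^{-25}$.

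\subsection{A Robust Projection Inequality}
\begin{lem}\label{lem:sphere}
Let $\vect Y$ be a symmetric $k\times k$ matrix with trace zero, and let $G\subset\mathbb S^{k-1}$ have $\sigma(G)\ge1-\kappa$. Then
\[
\int_G\exp(\vect x^{\rm T}\vect Y\vect x)\,\dd\sigma(\vect x)\ge1-2^{-16}+2^{-10}\|\vect Y\|^2/k^2 .
\]
\end{lem}
\begin{proof}
The function $f(\vect x)=\vect x^{\rm T}\vect Y\vect x$ has mean zero, and
\[
v^2:=\int f^2\dd\sigma=\frac{2\|\vect Y\|^2}{k(k+2)}\ge\frac{\|\vect Y\|^2}{k^2}.
\]
For a standard Gaussian vector $\vect g$ we have $\EE f(\vect g)^4=12\|\vect Y\|^4+48\tr\vect Y^4\le15(\EE f(\vect g)^2)^2$. The length and direction of $\vect g$ are independent and $\EE\|\vect g\|^8\ge(\EE\|\vect g\|^4)^2$, so $\int f^4\le15v^4$. H\"older's inequality gives $\int|f|\ge v/\sqrt{15}$, hence $\int f_+\ge v/8$.

By Cauchy--Schwarz, $\int_{G^c}|f|\le\sqrt\kappa\,v$. Therefore $\int_Gf\ge-\sqrt\kappa\,v$ and $\int_Gf_+^2\ge(\int_Gf_+)^2\ge(v/16)^2$. Using $\e^y\ge1+y+y_+^2/2$, we obtain
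\[
\int_G\e^f\ge1-\kappa-\sqrt\kappa\,v+2^{-9}v^2\ge1-257\kappa+2^{-10}v^2 .
\]
Finally, $257\kappa\le2^{-16}$.
\end{proof}

\begin{lem}\label{lem:LW}
Let $D\subset\R^{n\times k}$ be Borel with $p=\gamma(D)\le\e^{-k}$.
\begin{enumerate}
\item[(i)] If $\sigma(E(\vect B))\ge1-\kappa$ for all $\vect B\in D$, then $\gamma(E)\ge\frac12p^{1/k}$.
\item[(ii)] If $\sigma(F(\vect B))\ge1-\kappa$ for all $\vect B\in D$, then $\gamma(F)\ge(1+\kappa)\theta_kp^{1-1/k}$.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $p>0$. Let $(\vect W_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^{n\times k}$ with filtration $(\mathcal F_t)$, and let $\QQ=\PP(\,\cdot\mid\vect W_1\in D)$. All martingales below are with respect to $\PP$.

\emph{Step 1: a matrix whose trace is the log-likelihood.}
For $t<1$, the martingale $u_t=\PP(\vect W_1\in D\mid\mathcal F_t)$ is a smooth positive function of $(t,\vect W_t)$, and $u_t\to\ind\{\vect W_1\in D\}$ almost surely as $t\to1$. Write $\dd u_t=u_t\langle\vect V_t,\dd\vect W_t\rangle$ with $\vect V_t\in\R^{n\times k}$. Define symmetric $k\times k$ matrices
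\[
\vect M_t=\frac12\int_0^t\big(\vect V^{\rm T}\dd\vect W+\dd\vect W^{\rm T}\vect V\big)-\frac12\int_0^t\vect V^{\rm T}\vect V\,\dd t',\qquad
\vect Y_t=\vect M_t-\frac{\tr\vect M_t}k\vect I .
\]
By It\^o's formula, $\tr\vect M_t=\log(u_t/p)$.

Let $\Gamma_t=\int_0^t\|\vect V\|^2\dd t'$. The process $u_t^{1/2}\e^{\Gamma_t/8}$ is a positive local martingale, so Fatou's lemma gives $\EE_\QQ\e^{\Gamma_1/8}<\infty$. In particular $\vect M_t$ and $\vect Y_t$ have limits $\vect M_1$ and $\vect Y_1$ under $\QQ$, and $\tr\vect M_1=\log(1/p)$. Each entry $X$ of $\int\vect V^{\rm T}\dd\vect W$ has $\langle X\rangle_t\le\Gamma_t$. The maximal inequality for $\exp(\pm X-\langle X\rangle/2)$ gives $\PP(\sup_t(|X_t|-\Gamma_t/2)>y)\le2\e^{-y}$. Since $\QQ\le\PP/p$, it follows that
\begin{equation}\label{eq:dom}
\EE_\QQ\sup_{t<1}\|\vect Y_t\|^2<\infty .
\end{equation}

\emph{Step 2: splitting along a direction.}
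Let $\vect P$ be an orthogonal projection of $\R^k$, and let $\mathcal A$ be an event determined by $\vect W_1(\vect I-\vect P)$. The process $\exp(\tr\vect P\vect M_t)$ is the stochastic exponential of $\int\langle\vect V\vect P,\dd\vect W\rangle$, an integral against $\vect W\vect P$. The martingale $\PP(\mathcal A\mid\mathcal F_t)$ is an integral against the independent process $\vect W(\vect I-\vect P)$. Their covariation vanishes, so their product is a non-negative local martingale. By Fatou's lemma,
\[
\PP(\mathcal A)\ge p\,\EE_\QQ\big[\ind_{\mathcal A}\exp(\tr\vect P\vect M_1)\big].
\]
Apply this first with $\vect P=\vect I-\vect x\vect x^{\rm T}$ and $\mathcal A=\{\vect W_1\vect x\in E\}$, and then with $\vect P=\vect x\vect x^{\rm T}$ and $\mathcal A=\{\vect W_1\vect U_{\vect x}\in F\}$. Averaging over $\vect x$ gives
\begin{align*}
\gamma(E)&\ge p^{1/k}\,\EE_\QQ\int_{E(\vect W_1)}\exp(-\vect x^{\rm T}\vect Y_1\vect x)\,\dd\sigma(\vect x),\\
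\gamma(F)&\ge p^{1-1/k}\,\EE_\QQ\int_{F(\vect W_1)}\exp(\vect x^{\rm T}\vect Y_1\vect x)\,\dd\sigma(\vect x).
\end{align*}
Lemma~\ref{lem:sphere} now proves (i), and (ii) for $k\le7$. It also proves (ii) for $k\ge8$, once we show that
\begin{equation}\label{eq:var}
\EE_\QQ\|\vect Y_1\|^2\ge k^2/32 .
\end{equation}

\emph{Step 3: proof of \eqref{eq:var}.}
Let $k\ge8$ and $y_t=\|\vect Y_t\|^2$. It\^o's formula gives
\[
\dd y=2\langle\vect V\vect Y,\dd\vect W\rangle-\langle\vect Y,\vect V^{\rm T}\vect V\rangle\dd t+\Big(\frac{k+1}2-\frac1k\Big)\|\vect V\|^2\dd t .
\]
Choose $\beta\in(1,2)$ with $\beta(\beta-1)=4/k$. Then $\beta-1\ge2/k$ and $(2\beta-1)^2=1+16/k$. The drift of $u^\beta(y-k^2/16)$ equals
\[
u^\beta\Big[\Big(\frac2k\Big(y-\frac{k^2}{16}\Big)+\frac{k+1}2-\frac1k\Big)\|\vect V\|^2+(2\beta-1)\langle\vect Y,\vect V^{\rm T}\vect V\rangle\Big].
\]
We have $|\langle\vect Y,\vect V^{\rm T}\vect V\rangle|\le\sqrt y\,\|\vect V\|^2$ and
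\[
\frac2ky-(2\beta-1)\sqrt y\ge-\frac k8(2\beta-1)^2=-\frac k8-2 .
\]
So the drift is at least $u^\beta\|\vect V\|^2(k/4-2)\ge0$, and the process is a local submartingale on $[0,1)$. Along a localizing sequence of stopping times $t_j\uparrow1$,
\[
p\,\EE_\QQ\Big[u_{t_j}^{\beta-1}\Big(y_{t_j}-\frac{k^2}{16}\Big)\Big]
=\EE\Big[u_{t_j}^\beta\Big(y_{t_j}-\frac{k^2}{16}\Big)\Big]\ge-\frac{k^2}{16}p^\beta .
\]
By \eqref{eq:dom} and dominated convergence, $\EE_\QQ y_1\ge\frac{k^2}{16}(1-p^{\beta-1})$. Since $p^{\beta-1}\le\e^{-2}$, this proves \eqref{eq:var}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exp}}
Let $\mu=\gamma(\,\cdot\mid D)$. This measure is preserved by $\vect B\mapsto\vect B\vect O$ for orthogonal $\vect O$. Put
\[
c_1=\frac{\kappa^2}{16},\qquad m=\lceil K\ell\rceil,\qquad \eta=\frac{c_1}{20m}.
\]
Here $K\ge100$ is an absolute constant, so large that for all $\ell\ge1$
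\begin{equation}\label{eq:K}
\ell+\log(1/\eta)\le m,\qquad m\e^{-m/10}\le\e^{-m/20},\qquad 80/K<c_1/2 .
\end{equation}
We suppose that the integral in \eqref{eq:exp} is smaller than $\eta p/2$ and derive a contradiction.

\emph{Step 1: a cover of $D$.}
The set of $\vect a$ with $\gamma(D_{\vect a}\setminus F)>q$ has measure at most $\eta p/(2q)\le\eta\e^{-\ell}$. Enlarge it to a Borel set $E$ with $\gamma(E)=\eta\e^{-\ell}$, and let
\[
R=\{(\vect a,\vect B')\in D:\vect a\notin E,\ \vect B'\notin F\}.
\]
Then $\gamma(R)$ is at most the integral in \eqref{eq:exp}, so $\mu(R)\le\eta$. By invariance of $\mu$, every fixed unit vector $\vect x$ satisfies
\begin{equation}\label{eq:cover}
\mu\{\vect B:\vect x\notin E(\vect B)\cup F(\vect B)\}=\mu(R)\le\eta .
\end{equation}

\emph{Step 2: $F(\vect B)$ is often neither almost empty nor almost everything.}
Let $D_1$, $D_2$ and $D_3$ be the subsets of $D$ on which, respectively,
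\[
\sigma(F(\vect B))\ge1-\kappa,\qquad
\sigma(E(\vect B))\ge1-\kappa,\qquad
\sigma(E(\vect B)\cup F(\vect B))\le1-\kappa/2 .
\]
Lemma~\ref{lem:LW}(ii) for $D_1$, together with $\gamma(F)\le q$, gives
\[
\mu(D_1)\le\mu(D_1)^{1-1/k}\le\frac1{1+\kappa}\le1-\frac\kappa2 .
\]
Lemma~\ref{lem:LW}(i) for $D_2$ gives $\mu(D_2)\le\mu(D_2)^{1/k}\le2\eta$. By \eqref{eq:cover} and Markov's inequality, $\mu(D_3)\le2\eta/\kappa$. As $\eta\le\kappa^2/16$, the rest of $D$ has $\mu$-measure at least $\kappa/4$. There $\kappa/2\le\sigma(F(\vect B))\le1-\kappa$, so
\[
\int\sigma(F(\vect B))\big(1-\sigma(F(\vect B))\big)\,\dd\mu(\vect B)\ge\frac\kappa4\cdot\frac\kappa4=c_1 .
\]
By Fubini's theorem there are unit vectors $\vect x,\vect x'$ such that
\begin{equation}\label{eq:cross}
\mu\{\vect B:\vect x\in F(\vect B),\ \vect x'\notin F(\vect B)\}\ge c_1 .
\end{equation}
By invariance we may take $\vect x=\vect e_1$ and $\vect x'=\vect e_1\cos m\alpha+\vect e_2\sin m\alpha$, with $0\le\alpha\le\pi/m$.

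\emph{Step 3: crossing the boundary of $F(\vect B)$.}
Let $\vect O$ be the rotation by $\alpha$ in the plane of $\vect e_1,\vect e_2$, and write $\vect B\vect O^j=(\vect a_j,\vect b_j,\vect B'')$. The matrix $\vect B''$ of the last $k-2$ columns does not depend on $j$, and $\vect a_{j+1}=\vect a_j\cos\alpha+\vect b_j\sin\alpha$. If $\vect B\in D$ belongs to the event in \eqref{eq:cross}, then for some $0\le j<m$ we have $(\vect b_j,\vect B'')\in F$ and $(\vect b_{j+1},\vect B'')\notin F$. For this $j$,
\begin{equation}\label{eq:alt}
\vect B\vect O^{j+1}\in R\qquad\text{or}\qquad
\big[\vect a_{j+1}\in E\text{ and }(\vect b_j,\vect B'')\in F\big].
\end{equation}
For each $j$, the first alternative has $\mu$-probability at most $\eta$. To treat the second, let
\[
\varphi(\vect b)=\gamma\{\vect a:\vect a\cos\alpha+\vect b\sin\alpha\in E\},\qquad
E'=\{\vect b:\varphi(\vect b)>\e^2\gamma(E)\}.
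\]
Under $\gamma$, the vector $\vect a_j$ is independent of $(\vect b_j,\vect B'')$. Since $\mu\le\gamma/p$,
\[
\mu\{\vect a_{j+1}\in E,\ (\vect b_j,\vect B'')\in F,\ \vect b_j\notin E'\}
\le\frac{\e^2\gamma(E)\gamma(F)}p\le\e^2\eta .
\]
Let $\mathcal B$ be the event that $\vect b_j\in E'$ for some $0\le j<m$. Summing over $j$ and using \eqref{eq:cross} and \eqref{eq:alt}, we find
\begin{equation}\label{eq:Blarge}
\mu(\mathcal B)\ge c_1-(1+\e^2)m\eta\ge c_1/2 .
\end{equation}

\emph{Step 4: $\mathcal B$ is unlikely.}
Apply hypercontractivity (T1) with $\rho=\sin\alpha\le\pi/m$, $r=1+1/m$ and $r'=m/10$. By the first condition in \eqref{eq:K},
\[
\|\varphi\|_{L^{m/10}(\gamma)}\le\gamma(E)^{1-1/(m+1)}\le\e\,\gamma(E).
\]
Markov's inequality gives $\gamma(E')\le\e^{-m/10}$, and hence $\gamma(\mathcal B)\le\e^{-m/20}$.

The event $\mathcal B$ depends only on the first two columns of $\vect B$. Let $\mu_2$ be their law under $\mu$. There are $\lfloor k/2\rfloor$ disjoint pairs of columns, each with law $\mu_2$, and $\KL(\mu\|\gamma)=k\ell$. By (T2), $\KL(\mu_2\|\gamma)\le3\ell$ and
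\[
\mu(\mathcal B)\le\frac{3\ell+\log2}{m/20}\le\frac{80}K<\frac{c_1}2 .
\]
This contradicts \eqref{eq:Blarge}. The integral in \eqref{eq:exp} is therefore at least $\eta p/2$, and the proposition holds with $c_0=c_1/(80K)$. \qed

\section{Discussions}\label{sec:disc}
Theorem~\ref{thm:main} requires no symmetry on the side of the measurements. It therefore holds for independent $N(\vect 0,\bm\Sigma)$ columns with any covariance $\bm\Sigma$, with $\gamma$ replaced by their joint law, because $\{\vect B:\bm\Sigma^{1/2}\vect B\in D\}$ is invariant whenever $D$ is. It also applies to RIP constants defined by any norm $\|\cdot\|_*$ on $\R^n$, through sets such as $\{\vect B:\max_{\|\vect x\|=1}\|\vect B\vect x\|_*\ge t\}$.

Rotation invariance cannot be weakened to invariance under permutations of the columns. If $\gamma(E)=\e^{-s\ell}$, the set of matrices with a column in $E$ has measure at least $\e^{-s\ell}$, yet order $\e^{s\ell}$ columns are needed to meet it.

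The results have three limitations. The absolute constants are large, so for moderate values of $N/s$ they do not supersede the bound of \cite{LXG}. The proof shows that a submatrix exists but does not find it efficiently. Finally, it uses the Gaussian distribution in an essential way, and we make no claim for sub-Gaussian entries.

\section{Conclusion}\label{sec:concl}
For the column submatrices of a Gaussian matrix, the union bound locates the threshold of every spectral property up to a factor of order $\log(\e N/s)$ in the number of columns, and this factor is optimal. The lower bound for RIP constants is the special case of the two extreme singular values. When $N/s$ is large, the general statement determines the whole set of spectra that occur, uniformly in $1\le s\le n$.

\section{Appendix: Proof of Corollary~\ref{cor:asymp}}\label{app:asymp}
The assumptions give $2sL/n\to\tau$ and $s/n\to0$. By the three-term recurrence for Laguerre polynomials \cite[Section 5.1]{Sze}, the $z_i$ are the eigenvalues of a symmetric tridiagonal matrix with diagonal entries $n-s+1+2i$, $0\le i<s$, and off-diagonal entries $\sqrt{i(i+n-s)}$, $1\le i<s$. Hence $|z_i-n|\le s+2\sqrt{sn}=o(n)$, uniformly in $i$. By \eqref{eq:Ilower} and the ordering of the numbers $z_i\e^{\xi_i}$, we have uniformly over $\bm\xi\in\cK$
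\begin{equation}\label{eq:outer}
\sum_i\psi(\e^{\xi_i})\le\tau+o(1),\qquad \xi_i\ge\xi_j-o(1)\quad(i<j).
\end{equation}
In particular, the coordinates of points of $\cK$ are uniformly bounded.

In the other direction, if $\xi_1\ge\cdots\ge\xi_s$, then passing from $(z_i)$ to $(z_i\e^{\xi_i})$ does not decrease any of the logarithmic gaps in \eqref{eq:Hsplit}. Thus
\[
I(\bm\xi)\le\frac12\sum_i\big(z_i(\e^{\xi_i}-1)-n\xi_i\big).
\]
So a non-increasing vector made of a fixed finite list of non-zero entries, with all other entries zero, eventually lies in $\cK$ provided that $\sum_i\psi(\e^{\xi_i})<\tau$.

Taking $r$ equal non-zero entries and comparing with \eqref{eq:outer}, we get
\[
\max_\cK\xi_r\to\log\Lambda_+(\tau/r),\qquad \min_\cK\xi_{s+1-r}\to\log\Lambda_-(\tau/r).
\]
Subject to $\xi_1-\xi_s=2y\ge0$, the minimum of $\psi(\e^{\xi_1})+\psi(\e^{\xi_s})$ is $2\log\cosh y$. It is attained when $\e^{\xi_1}+\e^{\xi_s}=2$, and there $\xi_1\ge0\ge\xi_s$. Hence $\frac12\max_\cK(\xi_1-\xi_s)$ tends to the positive solution of $\cosh y=\e^{\tau/2}$, for which $\e^y=\e^{\tau/2}+\sqrt{\e^\tau-1}$. The corollary now follows from \eqref{eq:linear}. \qed

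\section{Appendix: Tools from Probability Theory}
The following standard facts are used above.

\medskip\noindent\textbf{(T1) Hypercontractivity} \cite{Nel}.
Let $0\le\rho\le1$ and $\varphi(\vect b)=\int f(\rho\vect b+\sqrt{1-\rho^2}\,\vect a)\,\dd\gamma(\vect a)$. If $1<r\le r'$ and $\rho^2(r'-1)\le r-1$, then $\|\varphi\|_{L^{r'}(\gamma)}\le\|f\|_{L^r(\gamma)}$.

\medskip\noindent\textbf{(T2) Relative entropy} \cite[Chapter 4]{BLM}.
If $\mu^{(1)},\ldots,\mu^{(j)}$ are the marginals of a probability measure $\mu$ on disjoint groups of coordinates, then $\sum_i\KL(\mu^{(i)}\|\gamma)\le\KL(\mu\|\gamma)$. By data processing, every event $\mathcal B$ satisfies $\mu(\mathcal B)\log(1/\gamma(\mathcal B))\le\KL(\mu\|\gamma)+\log2$.

\medskip\noindent\textbf{(T3) Wishart matrices} \cite[Section 3.2]{Mui}.
Let $\vect B$ be an $n\times s$ Gaussian matrix with $s\le n$, and let $\vect G=\vect B^{\rm T}\vect B$. For a fixed unit vector $\vect v$ we have $\vect v^{\rm T}\vect G\vect v\sim\chi_n^2$ and $1/(\vect v^{\rm T}\vect G^{-1}\vect v)\sim\chi_{n-s+1}^2$. The ordered eigenvalues of $\vect G$ have density proportional to
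\[
\prod_i\lambda_i^{(n-s-1)/2}\e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j).
\]

\noindent\textbf{(T4) Extreme singular values} \cite[Theorem II.13]{DS}.
For the same $\vect B$ and any $t>0$, with probability at least $1-2\e^{-t^2/2}$ all singular values lie within $\sqrt s+t$ of $\sqrt n$.

\end{document}
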